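# Complete Symbolic Disintegration for Core Hakaru at Ground Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A disintegrator turns a probabilistic program and an observed quantity into a program for the posterior, even if every value of that quantity has probability zero. Shan and Ramsey's disintegrator for core Hakaru is correct when it succeeds and its verification conditions hold. But it can fail on posteriors that are easy to write down, and they left open which disintegrations the language can express.

We answer this question for programs with real algebraic literals, real free variables, and ground result types (types that do not mention measures). A disintegration over Lebesgue measure is expressible exactly when the joint measure is carried, dimension by dimension, by finitely many rational maps that keep the observation as a coordinate. This criterion yields a disintegrator that needs no verification conditions and finds a core Hakaru disintegration whenever one exists. It may run forever when none exists, and that is unavoidable: expressibility is undecidable, even for closed programs with one real observation. If the output may also use real roots of polynomials, we give a disintegrator that is correct, complete, and terminating.

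**Keywords** probabilistic programs, disintegration, completeness, semialgebraic sets, undecidability

## 1. Introduction

A probabilistic program describes a joint distribution of what is observed and what is hidden. Inference asks for the distribution of the hidden part as a function of the observation. An answer is especially useful when it is another program in the same language, because it can then be simplified, sampled, or conditioned again.

Shan and Ramsey (2017) compute such answers by *symbolic disintegration*. Given a term $m$ of core Hakaru that denotes a measure on pairs, they look for a term $M$ such that

$$m\equiv \mathbf{do}\ \{t\leftarrow\mathbf{lebesgue};\ p\leftarrow M;\ \mathbf{return}\ (t,p)\}.\tag{1}$$

Their main theorem establishes (1) provided that their algorithm returns a term and that the exchanges of integrals recorded in that term are valid. Later work justifies such exchanges (Staton 2017) and allows other base measures (Narayanan and Shan 2020). These results do not say when disintegration must succeed. A failure could mean that no disintegration exists, that one exists but cannot be written in the language, or that the algorithm missed it.

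This paper strengthens conditional correctness to unconditional correctness with completeness. Throughout, input programs have real algebraic literals, real free variables, and ground result types. Their subterms may have any type.

- We characterize the programs for which some core Hakaru term $M$ satisfies (1). We give a disintegrator that returns such a term on exactly those programs (Theorem 1(c)).
- We give a terminating disintegrator whose output may use real roots of polynomials. It decides whether a disintegration over Lebesgue measure exists at all, and returns one if so. When allowed to choose a σ-finite base measure, it succeeds on every input (Theorem 1(a, b)).
- We prove that the first disintegrator cannot also be made to terminate. Whether a core Hakaru term $M$ exists is as hard as the halting problem, even for closed programs that denote finite measures and observe a single real number (Theorem 2).

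## 2. The Idea, by Example

In each example, $x$ and $y$ are drawn independently from $\mathbf{uniform}\ 0\ 1$.

### 2.1 A Posterior That Needs New Coordinates

Suppose we observe $t=x\cdot x-y\cdot y$. Shan and Ramsey's algorithm inverts one occurrence of a variable at a time. Here every variable occurs twice, and the algorithm fails. Solving for $x$ or $y$ would introduce a square root, which core Hakaru lacks.

The posterior is nevertheless expressible. Put $z=x+y$, so that $x-y=t/z$ and $dx\,dy=dt\,dz/(2z)$. Then (1) holds with this $M$:

```
do { z ← lebesgue;
     let x = (z + t/z)/2;   let y = (z − t/z)/2;
     observe 0 ≤ x ≤ 1;     observe 0 ≤ y ≤ 1;
     factor 1/(2·z);        return (x, y) }
```

What we needed was a rational parametrization of the level sets of the observation.

### 2.2 Roots in Outcomes and Roots in Weights

Now observe $t=x\cdot x+y\cdot y$. By the normal form of Section 4, a core Hakaru posterior for $(x,y)$ would supply rational functions with

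$$\varphi_1(t,z)^2+\varphi_2(t,z)^2=t$$

on a set of positive measure. The equation would then hold identically, which is impossible for negative $t$. So this posterior is not expressible.

Suppose we keep this observation but ask only for $x$. The posterior has the weight $1/(2\sqrt{t-x^2})$. This square root is harmless, because a weight is the length of an interval:

```
do { x ← uniform 0 1;  observe 0 < t − x·x < 1;
     s ← lebesgue;     observe 0 < s;
     observe 4·s·s·(t − x·x) < 1;
     return x }
```

### 2.3 From Examples to a Criterion

These examples are typical. Weights never obstruct expressibility, and the only question is whether the outcomes have suitable rational parametrizations. A proposed list of parametrizations can be checked by quantifier elimination, without evaluating or comparing any integrals. Our complete disintegrator searches for such a list and then computes the weights.

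## 3. Foundations

### 3.1 Semialgebraic Sets

A subset of $\mathbb R^n$ is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. We write $A_a$ for the slice of a set $A$ at a parameter $a$. The one-point space $\mathbb R^0$ has Lebesgue measure 1, and $\dim\emptyset=-\infty$.

We use the following standard facts (Bochnak, Coste, and Roy 1998; van den Dries 1998; Basu, Pollack, and Roy 2006). Their constructions are effective when coefficients are real algebraic.

**(S1) Elimination and choice.** A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. If the coefficients are algebraic, we can decide whether the set is empty, and if it is not, find an algebraic point in it. A semialgebraic family of nonempty sets has a semialgebraic choice function.

**(S2) Dimension.** A semialgebraic set has dimension at least $r$ iff one of its coordinate projections to $\mathbb R^r$ has an interior point. A semialgebraic subset of $\mathbb R^n$ is null iff its dimension is less than $n$. Semialgebraic maps do not increase dimension, and injective ones preserve it. If every fibre of a semialgebraic surjection $Z\to B$ has dimension at least $s$, then $\dim Z\ge\dim B+s$. The same holds with both inequalities reversed.

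**(S3) Rank.** Let $v$ be a semialgebraic map on $A\subseteq\mathbb R^n$. Almost every $x\in A$ is *smooth*, meaning that $v$ is defined and $C^1$ near $x$. At such points we write $\operatorname{rk}v(x)$ for the rank of the derivative. The smooth points of rank at most $r$ have an image of dimension at most $r$. Every neighbourhood of a smooth point of rank $r$ has an image of dimension at least $r$.

**(S4) Finiteness.** A discrete semialgebraic set is finite. The finite members of a semialgebraic family have bounded size.

**(S5) Cells.** Given finitely many semialgebraic subsets of $\mathbb R^k\times\mathbb R^d$, the space has a finite partition into semialgebraic cells, each contained in or disjoint from each given set. Every cell $D$ has a coordinate projection $\pi_D:\mathbb R^d\to\mathbb R^r$ that maps each nonempty slice $D_a$ bijectively onto an open set.

In particular, dimension, rank, and the quantifier "for almost every $x$" are first-order definable in semialgebraic families.

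**Lemma 1.** *If $v$ and $Z$ are semialgebraic, then $\operatorname{rk}v(x)\le\dim Z$ for almost every $x\in v^{-1}(Z)$.*

*Proof.* By (S2) and (S3), almost every point of $v^{-1}(Z)$ is smooth and interior to $v^{-1}(Z)$. A neighbourhood of such a point maps into $Z$. Apply (S3). ∎

### 3.2 Measures in Pieces

A *ground space* is a finite disjoint union of Euclidean spaces, called its components. A subset is semialgebraic if it is so in each component.

A *piece* with parameters $a\in\mathbb R^k$ is a triple $(A,w,v)$. Here $A\subseteq\mathbb R^k\times\mathbb R^n$ is semialgebraic, the *weight* $w:A\to(0,\infty)$ is semialgebraic, and the *outcome* $v$ is a semialgebraic map from $A$ to one component of a ground space. A finite list of pieces *presents* the measures $\mu_a$ given by

$$\mu_a(f)=\sum_i\int_{(A_i)_a}w_i(a,x)\,f(v_i(a,x))\,dx\tag{2}$$

for Borel $f\ge0$. These measures need not be σ-finite. Ranks of outcomes are always taken in $x$, with $a$ fixed. An outcome is *rational* if it is a tuple of polynomials divided by a polynomial with no zero on $A$.

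Because weights are positive, a Borel set is $\mu_a$-null iff its preimage in every piece is Lebesgue null.

## 4. Syntax, Semantics, and Normal Forms

**Core Hakaru.** We recall the language of Shan and Ramsey (2017). Its types are

$$\alpha::=\mathbb 1\mid\mathbb R\mid\alpha\times\alpha\mid\alpha+\alpha\mid\mathbb M\,\alpha .$$

A type without $\mathbb M$ is *ground* and denotes a ground space. The pure term formers are variables, real literals, unit, pairs, projections, injections, $-$, $+$, $\cdot$, reciprocal, and comparison. A term of measure type denotes an integrator. In an environment $\rho$:

| Term | Value on the integrand $f$ |
|---|---|
| $\mathbf{return}\ e$ | $f([\![e]\!]\rho)$ |
| $\mathbf{fail}$ | $0$ |
| $\mathbf{mplus}\ m_1\ m_2$ | $[\![m_1]\!]\rho f+[\![m_2]\!]\rho f$ |
| $\mathbf{lebesgue}$ | $\int_{\mathbb R}f$ |
| $\mathbf{uniform}\ r_1\ r_2$ | $(r_2-r_1)^{-1}\int_{r_1}^{r_2}f$ |
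| $\mathbf{do}\{x\leftarrow m;M\}$ | $[\![m]\!]\rho\,(\lambda y.\,[\![M]\!]\rho[x\mapsto y]\,f)$ |
| $\mathbf{do}\{\mathbf{factor}\ e;M\}$ | $\max([\![e]\!]\rho,0)\cdot[\![M]\!]\rho f$ |
| $\mathbf{do}\{\mathbf{let\ inl}\ x=e;M\}$ | $[\![M]\!]\rho[x\mapsto y]\,f$ if $[\![e]\!]\rho=\mathbf{inl}\ y$, otherwise $0$ |

The guard **let inr** is symmetric, and **let** and **observe** are sugar. We make the semantics total by taking $0^{-1}=0$ and treating a negative factor as zero. We read the integrals as upper integrals, so that intermediate values of measure type need no σ-algebra. For ground result types and Borel $f$, the proof of Lemma 2 shows that they are ordinary integrals.

**Rooted Hakaru.** This extension adds real terms $\mathbf{root}_j(e_0,\dots,e_n)$. Such a term denotes the $j$th smallest distinct real root of $\sum_i e_iX^i$. It denotes $0$ if the polynomial is zero or has fewer than $j$ real roots.

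**Programs and disintegrations.** A *program* is a core or rooted term of type $\mathbb M\,\gamma$, where $\gamma$ is ground and the free variables $a\in\mathbb R^k$ are real. We write $\equiv$ for equality of the denoted measures at *every* $a$.

For a program $m:\mathbb M(\alpha\times\beta)$, a term $M:\mathbb M\,\beta$ with the additional variable $t:\alpha$ is a *disintegration of $m$ over $b$* if

$$m\equiv\mathbf{do}\ \{t\leftarrow b;\ p\leftarrow M;\ \mathbf{return}\ (t,p)\}.\tag{3}$$

When no base $b$ is mentioned, we mean $\Lambda_\alpha$, which is Lebesgue measure on each component of $\alpha$. For $\alpha=\mathbb R$, this is specification (1).

The next two lemmas translate between programs and pieces. They hold for arbitrary real coefficients and are effective for algebraic ones.

**Lemma 2 (Normal form).** *Every program is presented by finitely many pieces. For a core program, their outcomes can be taken rational.*

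*Proof.* By induction on a type $\gamma$, we define when a function $V$ from a semialgebraic set $A$ to values of type $\gamma$ is *simple*.

- At $\mathbb 1$, it always is.
- At $\mathbb R$, it must be semialgebraic, and rational in the core case.
- At a product, it must be a pair of simple functions.
- At a sum, it must be a fixed injection applied to a simple function.
- At $\mathbb M\,\gamma$, there must be finitely many triples $(A_i,w_i,V_i)$, where $A_i\subseteq A\times\mathbb R^{n_i}$ and $w_i>0$ are semialgebraic and $V_i$ is simple of type $\gamma$ on $A_i$. We require that $V(a)f$ be given by (2), with $V_i$ for $v_i$, whenever each $f(V_i(a,\cdot))$ is Borel.

Simplicity is preserved by semialgebraic restriction and by adding unused coordinates. At measure type, a function that is simple on each part of a finite semialgebraic partition is simple, because we can concatenate the lists.

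We claim that if the free variables of a term are given simple functions on $A$, then its denotation is simple on each part of some finite semialgebraic partition of $A$. The proof is by induction on the term.

For pure forms, refine the partitions of the subterms. Reciprocal and comparison require a further split by sign, and **root** is semialgebraic by (S1). The forms **return**, **fail**, **mplus**, **lebesgue**, and **uniform** are immediate. A pattern guard keeps the parts with the matching injection and applies the induction hypothesis to the body. A factor restricts to the set where it is positive and multiplies the weights.

For $\mathbf{do}\{x\leftarrow m;M\}$, take the triples $(A_i,w_i,V_i)$ of $m$. Apply the induction hypothesis to $M$ on $A_i$, with $x$ given by $V_i$, to obtain triples $(A_{ij},w_{ij},V_{ij})$. Tonelli's theorem for Lebesgue measure shows that the inner integral is Borel, and that the triples $(A_{ij},w_iw_{ij},V_{ij})$ present the whole term.

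The lemma is the case where $A=\mathbb R^k$ and the free variables are its coordinates. ∎

**Lemma 3 (Readback).** *Every finite list of pieces is denoted by a rooted program. If its outcomes are rational, it is denoted by a core program, whatever its weights.*

*Proof.* Using **mplus**, we need only treat one piece $(A,w,v)$. Draw the coordinates of $x$, and one more real $s$, from **lebesgue**. Impose the condition

$$(a,x)\in A\quad\text{and}\quad 0<s<w(a,x).$$

By (S1), this is a finite disjoint union of conjunctions of polynomial sign conditions, so it can be written with **mplus** and comparison guards. Integrating out $s$ produces the weight $w$. It remains to return $v(a,x)$, which is a core term if $v$ is rational.

Otherwise, describe the graph of a coordinate of $v$ by sign conditions on polynomials $P(a,x,X)$. At each $(a,x)\in A$, the value of the coordinate is a root of some $P(a,x,\cdot)$ that is not identically zero. If it were not, all the signs would be constant near that value, and the graph would contain a vertical interval. Partition $A$ according to the first such polynomial and the index of the root. On each part, the coordinate is a **root** term. ∎

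## 5. Automating Disintegration Completely

We can treat the components of $\alpha$ one at a time and recombine the results using pattern guards and **mplus**. So let $\alpha=\mathbb R^d$. Let the input be presented by pieces $(A_i,w_i,v_i)$, and write $v_i=(g_i,h_i)$, where $g_i$ is the observation.

### 5.1 Disintegration with Roots

We first make the classical change of variables effective. A *kernel for $\mu_a$* is any family of measures $\kappa_t$ on $\beta$ such that, for every Borel $f\ge0$, the function $t\mapsto\kappa_t(f(t,\cdot))$ is measurable and has Lebesgue integral $\mu_a(f)$.

**Lemma 4.** *For each $a$, the following are equivalent.*

1. *There is a kernel for $\mu_a$.*
2. *$\mu_a(Z\times\beta)=0$ for every semialgebraic $Z\subseteq\mathbb R^d$ with $\dim Z<d$.*
3. *For each $i$, $\operatorname{rk}g_i=d$ almost everywhere on $(A_i)_a$.*

*Moreover, we can construct one list of pieces, with parameters $(a,t)$, that presents a kernel for $\mu_a$ at every $a$ satisfying these conditions.*

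*Proof.* Condition 1 implies 2 because $Z$ is null. To get 3 from 2, let $Z$ be the image under $g_i$ of the smooth points of rank less than $d$, and use (S3).

Assume 3 and consider one piece $(A,w,(g,h))$ with $x\in\mathbb R^n$. Order the $d$-element subsets $I$ of $\{1,\dots,n\}$, and put $J_I=\det(\partial g/\partial x_I)$. Let $U_I$ consist of the smooth points of $g$ at which $I$ is the first subset with $J_I\ne0$. These sets partition $A_a$ up to a null set.

The map $\Psi_I(x)=(g(x),x_{I^c})$ is a local diffeomorphism at each point of $U_I$, with Jacobian $\pm J_I$. Its fibres within $U_I$ are therefore discrete. By (S4), their sizes have a bound independent of $a$, which we find by testing successive integers using (S1).

Let $\sigma_{Ij}(a,t,z)$ be the lexicographically $j$th point of $U_I\cap\Psi_I^{-1}(t,z)$, where that point exists. This is a semialgebraic function. Split $U_I$ into countably many Borel sets, each inside an open set on which $\Psi_I$ is a diffeomorphism. Changing variables on each and summing gives

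$$\int_{U_I}w\,f(g,h)\,dx=\int_{\mathbb R^d}\sum_j\int\frac{w(\sigma_{Ij})}{|J_I(\sigma_{Ij})|}\,f\bigl(t,h(\sigma_{Ij})\bigr)\,dz\,dt,$$

where each inner integral ranges over the domain of $\sigma_{Ij}(a,t,\cdot)$. So the required pieces are

$$\Bigl(\operatorname{dom}\sigma_{Ij},\ \ \tfrac{w}{|J_I|}\circ\sigma_{Ij},\ \ h\circ\sigma_{Ij}\Bigr),$$

collected over all $I$, all $j$, and all input pieces. ∎

**Densities.** When $\beta=\mathbb 1$, the outcomes of these pieces are trivially rational. Lemma 3 then gives the following.

**Corollary 5.** *Suppose pieces present measures $\lambda_a$ on $\mathbb R^N$ that vanish on all semialgebraic sets of dimension less than $N$. Then we can construct a core program $D(a,y):\mathbb M\,\mathbb 1$ whose total mass, as a function of $y$, is a $[0,\infty]$-valued density of $\lambda_a$.*

**Choosing a base measure.** If the conditions of Lemma 4 fail, we can still apply it cell by cell.

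**Lemma 6.** *For every input we can construct rooted terms $b$ and $M$ that satisfy (3), with $b$ denoting a σ-finite measure at every $a$.*

*Proof.* Let $T_r$ consist of all $(a,g_i(a,x))$ such that $x$ is a smooth point of $g_i$ of rank $r$. Its slices have dimension at most $r$. Apply (S5) to $T_0,\dots,T_d$.

For a cell $D$ with projection $\pi_D$ to $\mathbb R^r$, let $b_D$ be Lebesgue measure on $\pi_D(D_a)$, transported to $D_a$. The finite sum $b=\sum_Db_D$ is σ-finite and is presented by pieces.

Restrict $\mu_a$ to $D_a\times\beta$ and push it forward along $\pi_D\times\mathrm{id}$. We check condition 2 of Lemma 4 for this measure. If $\dim Z<r$, then $Z'=D_a\cap\pi_D^{-1}(Z)$ also has dimension less than $r$. By Lemma 1, almost every point of $g_i^{-1}(Z')$ has some rank $r'<r$. But no such point exists: it would make $D$ meet $T_{r'}$, so that $D\subseteq T_{r'}$ and $r=\dim D_a\le r'$. Hence $g_i^{-1}(Z')$ is null.

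Lemma 4 now provides a kernel $M_D$. Let $M$ find the cell that contains $(a,t)$ and run $M_D$ at $\pi_D(t)$. Summing over the cells gives (3), and Lemma 3 provides the terms. ∎

### 5.2 Disintegration without Roots

**Charts.** A *chart* is a map of the form

$$\Phi(a,t,z)=\bigl(t,\varphi(a,t,z)\bigr),\qquad z\in\mathbb R^n,$$

where $\varphi$ is a tuple of real polynomials divided by a real polynomial, with values in one component of $\beta$. Its domain is the set where the denominator is nonzero. The number $n$ is arbitrary, and a chart need not be injective.

We write $Y_a$ for the image of $\Phi(a,\cdot,\cdot)$. If $Y_a$ is nonempty, then by (S3) its dimension is the largest rank of $\Phi$ in $(t,z)$. This rank is attained almost everywhere, because a nonzero rational minor vanishes only on a null set.

Charts $\Phi_1,\dots,\Phi_s$ *fit* the measures $\mu_a$ if the following holds.

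> **(F)** For every $a$ and every semialgebraic $Z\subseteq\alpha\times\beta$, $\mu_a$-almost every point of $Z$ lies in some $Y_{j,a}$ with $\dim Y_{j,a}\le\dim Z$.

The condition on dimensions stops us from covering a measure on a curve by a chart that fills the plane. Although (F) quantifies over sets, it has a first-order form.

**Lemma 7.** *For any presentation of $\mu_a$ by pieces, (F) is equivalent to:*

> **(F′)** *For every $a$, every $i$, and almost every $x\in(A_i)_a$, some $j$ satisfies $v_i(a,x)\in Y_{j,a}$ and $\dim Y_{j,a}\le\operatorname{rk}v_i(a,x)$.*

*Proof.* Assume (F). For each $r$, apply it to the image under $v_i$ of the smooth points of rank $r$, which has dimension at most $r$. This gives (F′). The converse follows from Lemma 1. ∎

**From a term to charts.** Fitting is necessary for expressibility.

**Lemma 8.** *If $m$ has a core disintegration, even one with arbitrary real literals, then finitely many charts fit $m$.*

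*Proof.* By Lemma 2, the disintegration has pieces $(B_j,w_j,\varphi_j)$ with parameters $(a,t)$ and rational outcomes. Put $\Phi_j=(t,\varphi_j)$. By (3) and Tonelli's theorem, the pieces $(B_j,w_j,\Phi_j)$, now integrated over $(t,z)$, present $m$. This presentation satisfies (F′), because each chart attains its largest rank almost everywhere. ∎

**From charts to a term.** For the converse, we lift the measure through each chart, spreading it along the fibres until it has a density. Corollary 5 then supplies the weight.

**Lemma 9.** *From charts that fit $m$, we can construct a core disintegration of $m$.*

*Proof.* Partition the parameter space so that each $r_j=\dim Y_{j,a}$ is constant. The parts are semialgebraic, so we can treat them separately and recombine them with guards. Discard the charts with empty image. From here on we omit $a$; every construction is semialgebraic in it.

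Assign almost every point of each piece to the first $j$ provided by (F′). This writes $\mu=\sum_j\mu_j$, where each $\mu_j$ is presented by pieces and concentrated on $Y_j$. By Lemma 1,

$$\mu_j(Z)=0\quad\text{whenever $Z$ is semialgebraic and }\dim Z<r_j.\tag{4}$$

It suffices to disintegrate each $\mu_j$. Fix $j$, write $\Phi=(t,\varphi)$, $Y$, and $r$ for its data, and let $N=d+n$.

Let $Y^\circ$ be the image of the points where $\Phi$ has rank $r$. By (S3) and (4), $\mu_j$ is concentrated on $Y^\circ$. For $y\in Y^\circ$, the constant rank theorem shows that $\Phi^{-1}(y)$ contains a manifold of dimension $N-r$. So some coordinate projection of this fibre to $\mathbb R^{N-r}$ contains an open cube.

Using (S1), choose the projection and the cube, and then choose a point of the fibre above each point of the cube. After rescaling the cube, we have a semialgebraic map

$$\ell:Y^\circ\times(0,1)^{N-r}\to\mathbb R^N,\qquad \Phi(\ell(y,\zeta))=y,$$

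which is injective in $\zeta$. Define

$$\lambda(f)=\int_{Y^\circ}\int_{(0,1)^{N-r}}f(\ell(y,\zeta))\,d\zeta\ \mu_j(dy).$$

This measure is presented by pieces, and its pushforward along $\Phi$ is $\mu_j$.

Let $Z\subseteq\mathbb R^N$ be semialgebraic with $\dim Z<N$, and put

$$B=\{y\in Y^\circ:\dim(Z\cap\Phi^{-1}(y))\ge N-r\}.$$

By (S2), $\dim B<r$, so $\mu_j(B)=0$ by (4). For $y\in Y^\circ\setminus B$, injectivity shows that $\{\zeta:\ell(y,\zeta)\in Z\}$ has dimension less than $N-r$, so it is null. Hence $\lambda(Z)=0$.

Corollary 5 gives a core term $D(t,z)$ for the density of $\lambda$. Let $M_j$ be

```
do { z₁ ← lebesgue; …; zₙ ← lebesgue;
     observe (the denominator of φ is nonzero at (t, z));
     _ ← D(t, z);
     return φ(t, z) }
```

Then $\int[\![M_j]\!](f(t,\cdot))\,dt=\lambda(f\circ\Phi)=\mu_j(f)$, as required. ∎

**The search.** A *format* specifies a finite number of charts and, for each one, its target component, its number of variables, and a bound on its degrees. The disintegrator has three steps.

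1. Normalize the input by Lemma 2.
2. Enumerate the formats. For each, regard the coefficients of the charts as unknown reals, and use (S1) to decide whether some coefficients satisfy (F′).
3. At the first success, find algebraic coefficients and apply Lemma 9.

### 5.3 Correctness and Completeness

**Theorem 1.** *Let $m:\mathbb M(\alpha\times\beta)$ be a core or rooted term with real algebraic literals and real free variables, where $\alpha$ and $\beta$ are ground.*

*(a) A terminating algorithm decides whether $m$ has a kernel over $\Lambda_\alpha$ at every value of its free variables. If so, it returns a rooted disintegration of $m$. When $\beta=\mathbb 1$, it returns a core one.*

*(b) A terminating algorithm returns, for every such $m$, a rooted term $b$ denoting a σ-finite measure and a rooted disintegration of $m$ over $b$.*

*(c) The following are equivalent:*

- *$m$ has a core disintegration over $\Lambda_\alpha$, with arbitrary real literals;*
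- *finitely many charts fit $m$;*
- *the search of Section 5.2 halts on $m$.*

*Whenever the search halts, its output is a core disintegration of $m$ with real algebraic literals.*

*Proof.* For (a), condition 3 of Lemma 4, quantified over $a$, is a first-order sentence. Decide it, then apply Lemmas 4 and 3. Part (b) is Lemma 6.

For (c), Lemma 8 shows that the first statement implies the second. If some charts fit, their format passes the test by Lemma 7, so the search halts. If the search halts, Lemmas 7 and 9 show that its output is a core disintegration. All constructions preserve algebraic coefficients. ∎

No verification conditions remain. Every exchange of integrals above is an instance of Tonelli's theorem for Lebesgue measure.

## 6. Why the Search Cannot Be Cut Short

We now turn a two-counter machine into a closed core program that has a core disintegration iff the machine halts. The construction uses the curve

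$$C=\{q=0\},\qquad q(\xi,\eta)=\xi^4+\eta^4-1.$$

A chart will have to connect different points of $C$ by rational paths. It cannot do so while staying near $C$, and we allow it to leave $C$ only after it has followed a halting computation.

### 6.1 Rational Paths Cannot Follow the Curve

We need two classical facts. First, $\xi^4+\eta^4=1$ has no nonconstant solution in rational functions of one variable, since the curve has genus 3. Second, the injective holomorphic functions on a disc that have value 0 and derivative 1 at its centre form a compact family under locally uniform convergence (Duren 1983).

**Lemma 10.** *Let $\gamma_n=(\xi_n,\eta_n)$ be pairs of real rational functions of bounded degree, and let $I_n$ be nondegenerate compact intervals. Suppose $|q\circ\gamma_n|\le\varepsilon_n$ at all but finitely many points of $I_n$, where $\varepsilon_n\to0$. Then $\gamma_n$ has no pole on $I_n$, and $\operatorname{diam}\gamma_n(I_n)\to0$.*

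*Proof.* A bound on $q$ bounds both coordinates. So there are no poles, and the bound holds on all of $I_n$. Suppose the diameters do not tend to zero. After passing to a subsequence and possibly exchanging coordinates, every $\xi_n(I_n)$ contains a fixed open interval $J$.

As a map of the Riemann sphere, $\xi_n$ has boundedly many critical values. Pass to a subsequence along which these values and $\xi_n(\infty)$ converge. Choose a complex disc $\Omega$, centred at some $x_0\in J$, whose closure misses the limits and meets $\mathbb R$ inside $J$. For large $n$, the map $\xi_n$ is an unramified covering over $\Omega$, and $\xi_n(\infty)\notin\Omega$.

Some subinterval of $I_n$ maps onto $\Omega\cap\mathbb R$, and it does so monotonically because it contains no critical point. The inverse extends to an injective holomorphic branch $\psi_n:\Omega\to\mathbb C$ of $\xi_n^{-1}$. After a real affine change of the parameter of $\gamma_n$, we have $\psi_n(x_0)=0$ and $\psi_n'(x_0)=1$. A subsequence of $\psi_n$ then converges to an injective function $\psi$.

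Write $\xi_n=A_n/B_n$ and $\eta_n=A_n'/B_n'$ in lowest terms, scaling each pair of polynomials to have a coefficient vector of norm 1. Along a subsequence, they converge to nonzero pairs $(A,B)$ and $(A',B')$. For $x\in\Omega\cap\mathbb R$ and $y=\psi(x)$, taking limits gives

$$A(y)=x\,B(y),\qquad A'(y)^4=(1-x^4)\,B'(y)^4 .$$

There are infinitely many such $y$, so neither $B$ nor $B'$ is the zero polynomial. Thus $A/B$ is nonconstant and $(A/B)^4+(A'/B')^4=1$ identically, a contradiction. ∎

### 6.2 From a Machine to a Program

**Configurations.** Take a deterministic two-counter machine with instructions $1,\dots,K$. It starts at instruction $K$ with both counters zero, and it halts by jumping to $0$. An instruction either increments a counter, or tests a counter and decrements it if it is nonzero. Halting for such machines is $\Sigma^0_1$-complete (Minsky 1967).

The *code* of a configuration $(i,n_1,n_2)$ is $(i/K,\,2^{-n_1},\,2^{-n_2})$. A transition from $i$ to $j$ on the first counter determines an affine subspace of pairs $(y,y')\in\mathbb R^3\times\mathbb R^3$. Its equations are $y_1=i/K$, $y_1'=j/K$, $y_3'=y_3$, and one of

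$$y_2'=y_2/2\ \ \text{(increment)},\qquad y_2'=2y_2\ \ \text{(decrement)},\qquad y_2'=y_2=1\ \ \text{(zero)}.$$

Treat the second counter likewise, and add the subspace $y=y'$. Let $G(y,y')$ be the product, over all these subspaces, of the sum of the squares of their defining equations.

Doubling $2^{-n}$ stays within $[-1,1]$ exactly when $n\ge1$. Checking each kind of transition in both directions therefore gives:

> **(G)** Let $y,y'\in[-1,1]^3$, and suppose one of them is a code. Then $G(y,y')=0$ iff both are codes and $y'$ is $y$ or its successor.

By determinism, the machine in that case runs forever from $y$ iff it does from $y'$.

**Registers.** A *register* is a triple $P$ of points of $\mathbb R^2$. Its *reading* $\bar P\in\mathbb R^3$ lists their first coordinates. Put $Q(P)=\sum_{i=1}^3q(P_i)^2$. The readings of the registers with $Q(P)=0$ are exactly the points of $[-1,1]^3$.

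A *state* $\omega=(P,P',\theta)\in\mathbb R^{13}$ consists of two registers and a real number. For $x=(c,\omega)\in\mathbb R^2\times\mathbb R^{13}$, define

$$\begin{aligned}
H(\omega)&=(1-\theta)^2\,Q(P)+\theta^2\,Q(P')+\theta^2(1-\theta)^2\,G(\bar P,\bar P'),\\
L(\omega)&=\theta^2+\bar P_1^{\,2},\\
F(x)&=H(\omega)+L(\omega)\,q(c)^2 .
\end{aligned}$$

All summands are nonnegative. The register $P_*=((1,0),(1,0),(1,0))$ reads the initial configuration. Put $\omega_*=(P_*,P_*,0)$.

**The program.** Compute an integer $E\ge1$ such that $F$ is $E$-Lipschitz on $[-3,3]^{15}$ for the maximum norm $\|\cdot\|$. Put

$$\tau=\tau(t)=\frac{t^2}{4E(1+t^2)},\qquad N=2^{16}.$$

Writing $|u|$ for the Euclidean norm, let $m$ be

```
do { draw each coordinate of x = (c, ω) ∈ ℝ¹⁵ from uniform (−2) 2;
     draw each coordinate of u ∈ ℝᴺ from uniform (−2) 2;
     let t = (F(x) + |u|²) / (2·u₁);
     observe |q(c)| < τ(t)²;
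     observe ‖ω − ω*‖ < τ(t);
     return (t, (x, u)) }
```

This is a closed core program with rational literals, and it denotes a finite measure $\mu$. The guards reject $t=0$, and hence $u_1=0$. With $e_1$ the first unit vector, $\mu$ is concentrated on the hypersurface

$$X=\{(t,x,u):F(x)+|u-te_1|^2=t^2\}.\tag{5}$$

Since $\partial t/\partial u_2=u_2/u_1$ is nonzero almost everywhere, $m$ always has a rooted disintegration.

### 6.3 When the Machine Halts

We use Pfister's (1967) theorem: a real rational function of $n$ variables that is nonnegative wherever it is defined is a sum of $2^n$ squares of real rational functions.

**Lemma 11.** *If the machine halts, a single chart fits $m$.*

*Proof.* We draw the computation as a polygon, approximate the polygon by a rational map, and lift that map to $X$.

*The polygon.* For each configuration of the run, choose a register that reads it and satisfies $Q=0$, starting with $P_*$. For consecutive registers $R$ and $R'$, the polynomial $H$ vanishes on the four segments

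$$(R,R,0)\to(R,R',0)\to(R,R',1)\to(R',R',1)\to(R',R',0).$$

Concatenate and reverse these paths. The result is a polygon $\omega_0,\dots,\omega_s$ in $[-1,1]^{13}$ on which $H=0$, with $L(\omega_0)=0$ and $\omega_s=\omega_*$.

*The rational map.* Let $t\ne0$, so that $0<\tau<1/4$. Choose an integer $h\ge1$ with $2s\cdot4^{1-h}\le1$, and define

$$\rho_j=\Bigl(\frac{q(c)}{\tau}\Bigr)^{2(s+1)h}\tau^{-2jh},\qquad
W(t,c)=\omega_0+\sum_{j=1}^s\frac{\omega_j-\omega_{j-1}}{1+\rho_j}.$$

Since $\rho_{j+1}=\tau^{-2h}\rho_j$, at most one $\rho_j$ lies strictly between $\tau^h$ and $\tau^{-h}$. Round the coefficient $1/(1+\rho_j)$ to $1$ when $\rho_j\le\tau^h$, and to $0$ when $\rho_j\ge\tau^{-h}$. The rounded sum is a point $W^\circ$ of the polygon, and

$$\|W-W^\circ\|\le2s\tau^h\le\tau .$$

If $|q(c)|\ge\tau$, every coefficient rounds to $0$, so $W^\circ=\omega_0$ and $F(c,W^\circ)=0$. Otherwise $F(c,W^\circ)=L(W^\circ)q(c)^2\le2\tau^2\le\tau$. If moreover $|q(c)|<\tau^2$, every coefficient rounds to $1$, so $W^\circ=\omega_*$.

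For $z\in\mathbb R^{15}$, let $(c,\delta)$ have coordinates $4z_i/(1+z_i^2)$, so that it ranges over all of $[-2,2]^{15}$. Put

$$x(t,z)=\bigl(c,\ W(t,c)+\tau\delta\bigr).$$

This point is within $3\tau<1$ of $(c,W^\circ)$. The Lipschitz bound gives

$$F(x(t,z))\le\tau+3E\tau\le t^2\qquad\text{for all }t\ne0\text{ and all }z.\tag{6}$$

Moreover, if $(t,x)$ passes the guards of $m$, then $\|\omega-W(t,c)\|<2\tau$. Hence $x=x(t,z)$ for some $z$.

*The chart.* By (6) and Pfister's theorem in 16 variables, there is a vector $V(t,z)$ of $N$ rational functions with $|V|^2=t^2-F(x(t,z))$. Let $\Pi(t,z)$ be a nonzero common denominator of $x$ and $V$ that is divisible by $t$. For nonzero $\nu\in\mathbb R^N$, put

$$\Phi(t,z,\nu)=\Bigl(t,\ x(t,z),\ te_1+V-2\,\frac{V\cdot\nu}{|\nu|^2}\,\nu\Bigr).$$

The image $Y$ of this chart lies in $X$, so $\dim Y\le15+N$. The outcome map $(x,u)\mapsto(t,x,u)$ of $m$ has rank $15+N$. To verify (F′), it remains to show that almost every outcome lies in $Y$.

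Given an outcome $(t,x,u)$, choose $z$ with $x=x(t,z)$. If $\Pi(t,z)\ne0$, then $V(t,z)$ and $u-te_1$ have equal norms by (5). Some hyperplane reflection takes one to the other, so the outcome lies in $Y$.

For the remaining outcomes, $(t,x)$ lies in the image of $\{\Pi=0,\ t\ne0\}$, which has dimension at most 15. For each such $(t,x)$, equation (5) confines $u$ to a set of dimension at most $N-1$. These outcomes thus form a set of dimension at most $14+N$, which is $\mu$-null by Lemma 1. ∎

### 6.4 When the Machine Runs Forever

**Lemma 12.** *If the machine does not halt, $m$ has no core disintegration.*

*Proof.* Suppose it has one. As in Lemma 8, present $\mu$ by pieces whose outcomes are charts, and discard the pieces with null domain. Each remaining chart satisfies equation (5) on a set of positive measure, hence identically. So its $x$-component satisfies $F(x(t,z))\le t^2$ on its *entire* domain.

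*Paths between two points of $C$.* For $c\in C$ and small $t>0$, the draws $x=(c,\omega_*)$ and $u=2te_1$ produce the observation $t$ and lie in the interior of the accepted set. Letting $t\to0$ shows that $(0,(c,\omega_*),0)$ belongs to the support of $\mu$.

The closures of the finitely many chart images cover this support. So one closure contains two such points, with $c\ne c'$. Choose two sequences in the domain of that chart whose images converge to these points. Restrict the $x$-component of the chart to the segment that joins their $n$th members. We obtain rational paths

$$x_n=(c_n,P_n,P_n',\theta_n)$$

of bounded degree, defined at $0$, at $1$, and at all but finitely many points of $[0,1]$. They satisfy $x_n(0)\to(c,\omega_*)$ and $x_n(1)\to(c',\omega_*)$.

A chart preserves $t$, so $t$ tends to zero at both ends of the segment, and therefore uniformly along it. Hence $F\circ x_n\le\varepsilon_n$ for some $\varepsilon_n\to0$.

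*The paths follow the machine.* For large $n$, $\theta_n$ is not constantly $1/2$. Cut $[0,1]$ at the boundedly many points where $\theta_n$ equals $1/2$ or has a pole. Call $P_n$ *active* on a resulting interval if $\theta_n<1/2$ in its interior, and call $P_n'$ active otherwise. Pass to a subsequence along which the number of intervals and the pattern of active registers are fixed.

On each interval, the active register satisfies $Q\le4\varepsilon_n$. Apply Lemma 10 to its three points. Along a further subsequence, the active register on the $i$th closed interval converges uniformly to a constant $R_i$ with $Q(R_i)=0$. We have $R_1=P_*$.

If the active register stays the same at a cut, then $R_{i+1}=R_i$. If it changes, both registers are continuous at the cut, by Lemma 10. Near the cut, $|\theta_n|$ and $|1-\theta_n|$ are both at least $1/4$, so $G(\bar P_n,\bar P_n')\le256\,\varepsilon_n$. By continuity, this bound holds at the cut too. In the limit, $G$ vanishes on $\bar R_i$ and $\bar R_{i+1}$, taken in one order or the other.

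By (G) and induction, every $\bar R_i$ is the code of a configuration from which the machine runs forever. In particular, its first coordinate is at least $1/K$.

*The contradiction.* For large $n$, it follows that $L\ge1/(4K^2)$ wherever $P_n$ is active. Elsewhere $L\ge\theta_n^2\ge1/4$. Thus $q(c_n)^2\le4K^2\varepsilon_n$ at all but finitely many points of $[0,1]$. Lemma 10 now forces $c=c'$, a contradiction. ∎

### 6.5 Undecidability

**Theorem 2.** *Consider closed core programs of type $\mathbb M(\mathbb R\times\beta)$ with rational literals and $\beta$ ground. The set of those that have a core disintegration over **lebesgue** is $\Sigma^0_1$-complete. Hardness holds for one fixed $\beta$, on programs that denote finite measures and have a rooted disintegration. Consequently:*

*(a) No disintegrator with core output is correct, complete, and terminating on these programs.*

*(b) No computable function of the input bounds the size of the smallest core disintegration when one exists, even if each real literal counts as one symbol.*

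*Proof.* The set is recursively enumerable by Theorem 1(c). That theorem and Lemmas 11 and 12 reduce halting to it, with $\beta=\mathbb R^{15}\times\mathbb R^N$. Part (a) follows.

For (b), there are finitely many explicitly typed terms of a given size, up to renaming and the values of literals. If it keeps empty pieces, the construction of Lemma 2 never needs to inspect those values. A bound on size therefore gives a computable finite list of formats for the charts of Lemma 8. Testing those formats would decide the set. ∎

## 7. Related Work

The language and specification are due to Shan and Ramsey (2017), who also raise the question of which disintegrations are expressible. Narayanan and Shan extend their disintegrator to arrays (2017) and to mixtures, dependent products, and sums of base measures (2020). The latter disintegrator infers a base measure and is proved sound. Related tools include density calculators (Bhat et al. 2012; Mohammed Ismail and Shan 2016) and the symbolic solver PSI (Gehr, Misailovic, and Vechev 2016). To our knowledge, none of this work characterizes the expressible disintegrations or proves that all of them are found. Closure under conditioning is known for languages with more restricted arithmetic, such as affine Gaussian programs (Stein and Staton 2021) and sum-product expressions (Saad, Rinard, and Mansinghka 2021).

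On the semantic side, Staton (2017) proves that integrals commute for first-order programs by interpreting them as s-finite kernels. So dispensing with verification conditions is not by itself new. Vákár and Ong (2018) prove disintegration theorems for such kernels, and Huot et al. (2023) find base measures for piecewise analytic programs. Saad (2026) uses geometric measure theory to give an explicit Bayes rule for a class of programs that includes loops. These results provide measures and formulas, whereas our question is whether a fixed language contains a term for them. Section 5.1 is an effective, semialgebraic form of the classical coarea calculation. Bandukara, Dahlqvist, and Omidvari (2026) already use cylindrical decomposition to compute output distributions of arithmetic programs.

Ackerman, Freer, and Roy (2011) construct computable distributions whose conditional distributions are not computable. The obstruction in Theorem 2 is different. Every program in our reduction has a disintegration that we can compute symbolically, and what is undecidable is whether its roots can be removed.

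Several devices in our proofs are borrowed. Replacing an algebraic integrand by a volume is familiar from the theory of periods (Kontsevich and Zagier 2001). Encoding counters by powers of two is standard for hybrid systems (Henzinger et al. 1998). Denef (1978) uses sums of squares to encode inequalities in an undecidability proof for real function fields. Lemmas 10–12 are inspired by the smoothing and specialization of chains of rational curves (Kollár, Miyaoka, and Mori 1992; Kollár 2004).

## 8. Discussion

For programs with algebraic literals, real free variables, and ground result types, we can now account for each of the three reasons why disintegration might fail. Nonexistence of a kernel is decidable. Inexpressibility has a geometric characterization and is undecidable. Missing an expressible answer is avoidable.

The restrictions matter. Shan and Ramsey's conditional theorem also covers results and free variables of measure type, which ours does not. Our methods depend on the decidability of real arithmetic, so they do not cover the exponential and trigonometric primitives of full Hakaru. Specification (3) constrains a posterior only at almost every observation, and we claim nothing more at any particular one.

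We have not implemented the algorithms, and we make no claim of efficiency. Quantifier elimination is expensive, and the terms of Lemma 3 are not designed for sampling. A practical system might try the existing disintegrator first, then accept charts from a computer algebra system or from the user. By Lemmas 7 and 9, such hints can be checked mechanically and turned into correct posteriors. Finally, our undecidable programs make a fixed but large number of draws, and we do not know how few would suffice.
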